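# Anytime-Valid Certification of Non-Nested Robustness Margins via the Fork Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter with one control barrier function (CBF) needs one robustness margin. Candidate margins are then nested, and Trakas, Mirzaeedodangeh, and Lindemann showed that all of them can be certified from dependent closed-loop data without a multiple-testing correction. With several CBFs, the candidates are no longer nested. We determine which families of candidates can still be certified, and how long this takes. The answer involves two combinatorial parameters of the family, its fork number $\nu$ and its fork dimension $D$. All candidates with exceedance risk at most $q$ can be certified at level $\alpha$ in uniformly bounded expected time if and only if $1-q>\nu(1-\alpha)$. We find the exact leading term of this time as the error probability $\delta$ vanishes. For $\alpha\le1/2$, the time has order $\alpha(\alpha-q)^{-2}(D+\log(1/\delta))$, up to a factor $\log(1/\alpha)$ on $D$ that cannot be removed in general. As a consequence, refining the margin grid is free for one CBF, whereas for two or more CBFs no rule improves on a union bound by more than a constant factor.

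## I. Introduction

Safety filters based on control barrier functions (CBFs) [2] compensate for model error by tightening each barrier constraint with a margin. Trakas, Mirzaeedodangeh, and Lindemann [1] certify such a margin online. Their certificate asserts that the conditional probability of exceeding the margin was below $\alpha$ at some earlier time. It holds for arbitrarily dependent data, and its threshold does not depend on the number of candidates. The proof uses the fact that a larger margin covers every loss covered by a smaller one.

This ordering is lost as soon as a robot keeps separate margins for two walls, or a controller chooses among uncertainty sets of different shapes. Existing theory does not say what should replace it. Uniform laws for independent data are governed by the Vapnik–Chervonenkis (VC) dimension, and uniform martingale laws by the Littlestone dimension. Neither is the right parameter here. Scalar margins have infinite Littlestone dimension and are certified at no cost. Pairs of margins have VC dimension two and, as we show, admit no uniform bound on the certification time.

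We therefore ask which property of a candidate family makes these certificates possible. The contributions are the following.

1. We extend the test of [1] to non-nested families. Its threshold depends on a fork dimension, which can be finite even when the family has infinite Littlestone dimension and infinitely many incomparable members.
2. We determine exactly when bounded expected certification time is possible. As the error probability vanishes, every family behaves like a single candidate tested at level $1-\nu(1-\alpha)$, where $\nu$ is an integer or infinite.
3. We bound the minimax certification time at finite confidence from both sides, and determine it up to universal constants for CBF filters with gridded margins.

### A. Related Work

Anytime-valid tests are surveyed in [3]. Nestedness removes the multiplicity correction in [1] and in sequential risk control [4]. For independent data, non-nested candidates can be handled by multiple testing [5], scenario methods [6], or relative deviation bounds for VC classes [7].

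For dependent data, empirical frequencies converge uniformly to averaged conditional probabilities exactly when the Littlestone dimension [8] is finite [9], with optimal rates given in [10]. This excludes thresholds, for which one can instead use instance-dependent bands [11] or restrict the conditional distributions [12]. The certificate of [1] concerns the smallest past risk instead of the average. To our knowledge, the families that admit it have not been characterized.

Several of our tools come from learning theory. Guessing the times at which a dimension drops is due to [13]. Random update times and chaining over fractional covers are due to [10], and one-sided fractional covers appear in [14]. We combine chaining with a change of measure, as in [15], and use a leave-one-out argument, as in [16]. The fork dimension is the Littlestone dimension of a partial concept class [17] on pairs of points; other trees with paired or multiway nodes appear in [18], [19]. The main new step is an envelope lemma that applies when the candidates cannot be learned online. The lower bounds use processes that are safe or unsafe for the same candidate, depending on what is conditioned on.

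## II. Problem Formulation

### A. Safety Filters with Several Barriers

Consider a system $x_{t+1}=f(x_t,u_t,w_t)$ with nominal predictor $\hat f$ and barrier functions $h_1,\dots,h_m$. Given $\gamma\in(0,1]$ and a margin vector $c$, the filter enforces
$$h_i(\hat f(x_t,u_t))-c_i\ge(1-\gamma)h_i(x_t),\qquad i=1,\dots,m.$$
The loss vector $Y_t$ has entries $[h_i(\hat f(x_t,u_t))-h_i(x_{t+1})]_+$. If $Y_t$ lies in
$$S_c:=\{y:\ y_i\le c_i\text{ for all }i\},$$
then $h_i(x_{t+1})\ge(1-\gamma)h_i(x_t)$ for every $i$. The setting of [1] is $m=1$.

### B. Candidates and Loss Processes

More generally, let $\Gamma$ be a countable family of Borel subsets, called *candidates*, of a standard Borel space $\mathcal Y$. We assume that some candidate differs from both $\emptyset$ and $\mathcal Y$.

A *loss process* is any $\mathcal Y$-valued sequence $(Y_t)_{t\ge0}$ on a filtered probability space such that $Y_t$ is $\mathcal F_{t+1}$-measurable. Let $\mu_t$ be the conditional law of $Y_t$ given $\mathcal F_t$. The exceedance indicator and the *risk* of $S$ are
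$$Z_t(S):=\mathbf 1\{Y_t\notin S\},\qquad p_t(S):=1-\mu_t(S).$$

Every loss process in $[0,c_{\max}]^m$ arises in closed loop. Take $f=x+u-w$, $\hat f=x+u$, $h_i(x)=x_i$, unconstrained inputs, and a fixed initial state. Then $Y_t=w_t$, and the states reveal nothing beyond past losses and inputs.

### C. Problem Statement

Fix $0\le q<\alpha<1$ and $\delta\in(0,1)$. A *rule* assigns to each candidate a certification time $\tau(S)\in\{1,2,\dots,\infty\}$. Whether $\tau(S)\le t$ must be determined by $Y_0,\dots,Y_{t-1}$ and an independent random seed. As in [1], the rule is *valid* if, for every loss process, the event
$$\mathcal G:=\{\text{every }S\in\Gamma\text{ with }\tau(S)<\infty\text{ has }p_s(S)<\alpha\text{ for some }s<\tau(S)\}$$
has probability at least $1-\delta$.

**Problem 1.** Determine the minimax certification time
$$T^*(\Gamma):=\inf_{\text{valid rules}}\ \sup_{S\in\Gamma}\ \sup_{\mathbb P:\ p_t(S)\le q\ \forall t}\mathbb E[\tau(S)].$$

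For scalar margins, [1, Prop. 1] bounds this time independently of the grid. Throughout, $\log$ is the natural logarithm and $\mathrm{kl}(q\|a)$ is the relative entropy between Bernoulli laws.

## III. Forks and the Fork Dimension

For $k\ge2$, a *$k$-fork* is a list of points $y_1,\dots,y_k\in\mathcal Y$. Its $i$th *branch* in a family $\mathcal A\subseteq\Gamma$ is
$$\{S\in\mathcal A:\ y_i\in S,\ y_j\notin S\text{ for all }j\ne i\}.$$
Define $D_k(\mathcal A)$ recursively. The empty family has dimension $-1$, and a nonempty family has dimension at least $0$. We have $D_k(\mathcal A)\ge d+1$ if some $k$-fork has all its branches of dimension at least $d$. The dimension is infinite if this holds for every $d$.

Passing to a subfamily cannot increase $D_k$. Deleting a point of each fork shows that $D_{k+1}\le D_k$. The *fork dimension* and *fork number* are
$$D:=D_2(\Gamma),\qquad \nu:=\inf\{k\ge1:\ D_{k+1}(\Gamma)<\infty\}.$$
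Thus $D=0$ exactly when the candidates are nested, and $\nu=1$ exactly when $D<\infty$.

If $w$ is the largest number of pairwise incomparable candidates, then
$$\lfloor \mathrm{VC}(\Gamma)/2\rfloor\le D\le\min\{\mathrm{Ldim}(\Gamma),\ \log_2w\}.\tag{1}$$
Indeed, disjoint pairs from a shattered set serve as successive forks. Keeping the first point of each fork gives a Littlestone tree. Finally, members of different branches are incomparable.

**Example 1.** Suppose that each disturbance affects one of countably many barriers, so that $\mathcal Y=\mathbb N\times[0,c_{\max}]$. A candidate uses a common rational margin $c\in[0,c_{\max})$, except on a set $F$ of at most $r\ge1$ barriers:
$$S_{c,F}:=\{(i,y):\ y\le c\text{ or }i\in F\}.$$
Both upper bounds in (1) are infinite, but $D=r$; see Appendix C.

## IV. Certification of Non-Nested Candidates

### A. Simultaneous Certification

Write $\alpha_k:=1-k(1-\alpha)$, with $\alpha_\infty:=-\infty$. Suppose that $\alpha_k>0$, and choose an integer $N>k+1$ such that
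$$a:=\alpha_k-(k+1)/N>0.$$
For a finite nonempty set of gains $\Lambda\subset(0,(1-a)^{-1})$, define
$$E_t(S):=\frac{(1-1/N)^t}{|\Lambda|}\sum_{\lambda\in\Lambda}\prod_{s<t}\bigl[1+\lambda(a-Z_s(S))\bigr],\qquad R:=\max_{\lambda\in\Lambda}\frac{1+\lambda a}{1-\lambda(1-a)}.$$

**Theorem 1 (Simultaneous Certification).** *If $D_{k+1}(\Gamma)\le d$ for an integer $d$, then the rule*
$$\tau(S):=\inf\bigl\{t\ge1:\ E_t(S)\ge(RN^{3k+6})^d/\delta\bigr\}\tag{2}$$
*is valid. Suppose also that $p_t(S)\le q$ for all $t$, and that some $\lambda\in\Lambda$ satisfies*
$$g:=(1-q)\log(1+\lambda a)+q\log(1-\lambda(1-a))+\log(1-1/N)>0.$$
*Then*
$$\mathbb E[\tau(S)]\le\frac{\log(|\Lambda|/\delta)+d\log(RN^{3k+6})+\log(1+\lambda a)}{g}.\tag{3}$$

*Proof.* Deferred to Appendix B.1. ∎

The rule needs only exceedance counts and the bound $d$. For nested candidates, take $k=1$ and $d=0$. The threshold is then $1/\delta$, and the evidence converges to that of [1] as $N\to\infty$.

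### B. Feasibility and Certification Time

The loss of level from $\alpha$ to $\alpha_k$ is unavoidable when $k=\nu$.

**Theorem 2 (Exact Feasibility Condition).** *We have $T^*(\Gamma)<\infty$ if and only if $q<\alpha_\nu$. In that case,*
$$T^*(\Gamma)\ge\frac{\log(1/\delta)}{\mathrm{kl}(q\|\alpha_\nu)},\qquad \lim_{\delta\to0}\frac{T^*(\Gamma)}{\log(1/\delta)}=\frac1{\mathrm{kl}(q\|\alpha_\nu)}.$$

*Proof.* Deferred to Appendix B.2. ∎

Taking $q=0$, the critical level of any family is $1-1/\nu$. It can therefore only be one of $0,\frac12,\frac23,\frac34,\dots$, or $1$. In particular, a family that can be certified in bounded time at level $1/2$ can be so certified at every positive level.

For $\alpha\le1/2$, it remains to quantify the effect of $D$. The upper bound rests on the following inequality.

**Proposition 1 (Uniform Deviation Bound).** *There is a universal constant $C_0$ with the following property. Let $D<\infty$, $n\ge1$, and $\alpha,\delta\in(0,1)$. For every loss process, with probability at least $1-\delta$, all $S\in\Gamma$ satisfy*
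$$\#\{t<n:\ Y_t\notin S\text{ or }p_t(S)<\alpha\}\ge\alpha n-C_0\sqrt{\alpha n\Bigl(D\log\frac2\alpha+\log\frac2\delta\Bigr)}.$$

*Proof.* Deferred to Appendix B.3. ∎

Deviations of this order are known for independent data in terms of the VC dimension [7]. For dependent data and constant $\alpha$, they follow from [9], [10] in terms of the Littlestone dimension. Proposition 1 replaces the latter by $D$, which is never larger and can be finite when the Littlestone dimension is not.

**Theorem 3 (Minimax Certification Time).** *There is a universal constant $C$ such that, for every $\Gamma$, all $0\le q<\alpha\le1/2$, and all $\delta\le1/4$,*
$$\frac{\alpha}{C(\alpha-q)^2}\Bigl(D+\log\frac1\delta\Bigr)\le T^*(\Gamma)\le\frac{C\alpha}{(\alpha-q)^2}\Bigl(D\log\frac1\alpha+\log\frac1\delta\Bigr).$$
*For every finite $D\ge1$, each bound is attained up to a universal constant, throughout this parameter range, by some family of fork dimension $D$.*

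*Proof.* Deferred to Appendix B.4. ∎

## V. Margin Vectors for Safe Control

### A. The Cost of Additional Barriers

We return to the candidates $S_c$. The symbol $\asymp$ denotes equality up to universal constant factors.

**Corollary 1 (Several Barriers).** *Let $\mathcal Y=[0,c_{\max}]^m$.*

1. *Let each coordinate of $c$ range over a grid of $M\ge2$ values in $[0,c_{\max})$. For $\alpha\le1/2$ and $\delta\le1/4$,*
$$T^*\asymp\frac{\alpha}{(\alpha-q)^2}\Bigl((m-1)\log M+\log\frac1\delta\Bigr).$$
2. *If all rational margin vectors are allowed and $m\ge2$, then $T^*=\infty$ for every $\alpha<1$, even when $q=0$.*
3. *If all rational margin vectors are allowed but $\mathcal Y$ is restricted to the coordinate axes, then $T^*<\infty$ exactly when $1-q>m(1-\alpha)$.*

*Proof.* Deferred to Appendix C. ∎

For independent and identically distributed losses, no dependence on $M$ is needed, since the VC dimension is at most $m$. Part 3 with $m=2$ describes two parallel walls, where a displacement causes a loss for at most one barrier.

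### B. Deployment

The transfer argument of [1, Thm. 2] applies to any valid rule. Assume that there is a feasible fallback margin with zero risk. Assume also that known $\mathcal F_t$-measurable bounds $d_t(S)$ satisfy $p_t(S)\le p_s(S)+d_t(S)$ for all $s<\tau(S)$ whenever $S$ is deployed at time $t$.

Deploy any feasible certified candidate with $d_t(S)\le\alpha_0-\alpha$, or the fallback if there is none. On $\mathcal G$, the deployed risk is always at most $\alpha_0$. Hence, with probability at least $1-\delta$, the conditional probability that any of the $m$ barrier conditions fails is at most $\alpha_0$ at every step.

**Remark 1.** The lower bounds concern joint certificates, with validity and certification time guaranteed under arbitrary dependence. Certifying each barrier separately is a different task, because the certificates may refer to different past times. Combining them requires a drift bound and a share of the risk budget for each barrier. The constants in our upper bounds are large and have not been optimized.

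## Appendix A. Envelopes and Observers

In a finite nested family, the largest candidate with risk at least $\alpha$ contains all other such candidates. We construct a substitute for this set. In this appendix, $k\ge1$ is fixed and "dimension" means $D_{k+1}$.

Let $\mathcal A$ have finite dimension, and let $y_1,\dots,y_K$ be points, possibly repeated. For an index $i$ and a set $J$ of $k$ other indices, put
$$\mathcal A(i,J):=\{S\in\mathcal A:\ y_i\in S,\ y_j\notin S\text{ for }j\in J\}.$$
Call $S\in\mathcal A$ *generic* if every $\mathcal A(i,J)$ containing it has the same dimension as $\mathcal A$. The *trace* of $S$ is $\{i:y_i\in S\}$.

**Lemma 1.** *Let $U$ be the union of those traces of generic candidates that have size at most $\ell$. Then $|U|\le k\ell$.*

*Proof.* Choose an inclusion-minimal collection of these traces that covers $U$. Each member contains an index that lies in no other member. If there are at least $k+1$ members, such indices for $k+1$ of them give a $(k+1)$-fork with a generic candidate in every branch. All branches then have the dimension of $\mathcal A$, contradicting the definition of that dimension. Hence at most $k$ traces cover $U$. ∎

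**Lemma 2 (Envelope).** *Let $N\ge k+1$ be an integer and $\theta:=N^{-3k-5}$. For every family $\mathcal A$ of finite dimension and every probability measure $\mu$, there are a Borel set $V$ and random subfamilies $\mathcal A'(y)\subseteq\mathcal A$, $y\in\mathcal Y$, with these properties:*

1. *$1-\mu(V)\ge\alpha_k-(k+1)/N$.*
2. *If $S\in\mathcal A$, $\mu(S)\le1-\alpha$, and $y\in S\setminus V$, then with probability at least $\theta$, the family $\mathcal A'(y)$ contains $S$ and has smaller dimension than $\mathcal A$.*

*Proof.* Set $\beta:=1-\alpha$, $K:=N^3$, and $\ell:=K(\beta+1/N)$. Put $y_1=y$, draw $y_2,\dots,y_K$ independently from $\mu$, and form $U$ as in Lemma 1. Define
$$\phi(y):=\Pr(1\in U),\qquad V:=\{y:\phi(y)>1-1/N\}.$$
Let $\mathcal A'(y):=\mathcal A(i,J)$ for a uniformly chosen pair $(i,J)$.

If $y$ is also drawn from $\mu$, the list is exchangeable. Thus $\int\phi\,d\mu=\mathbb E|U|/K\le k(\beta+1/N)$. Since $\mathbf 1_V\le\phi+1/N$, the first claim follows.

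For the second claim, the trace size of $S$ is stochastically dominated by $X:=1+\mathrm{Bin}(K-1,\beta)$. We have
$$\mathbb E(X-K\beta)^2\le(K+3)/4\le K/2,$$
so $\Pr(X>\ell)\le N^2/(2K)=1/(2N)$. On the other hand, $y\notin V$ gives $\Pr(1\notin U)\ge1/N$.

With probability at least $1/(2N)$, therefore, $1\notin U$ and the trace of $S$ has size at most $\ell$. This trace contains $1$, so $S$ is not generic. At least one of the at most $K^{k+1}$ pairs $(i,J)$ then has the required property. The success probability is at least $(2N)^{-1}N^{-3k-3}\ge\theta$. ∎

The dimension of $\mathcal A$ is the supremum of the dimensions of its finite subfamilies. It is thus a Borel function of $\mathcal A\in\{0,1\}^\Gamma$, and the construction is jointly measurable in $(\mathcal A,\mu,y)$.

An *observer* with parameters $(k,N,\rho)$ starts from $\mathcal A_0=\Gamma$. At time $t$ it forms the envelope $V_t$ of $(\mathcal A_t,\mu_t)$ and records the alarm $W_t:=\mathbf 1\{Y_t\notin V_t\}$. With probability $\rho$ it then updates its family to $\mathcal A_t'(Y_t)$, and otherwise it keeps the family. All its random choices are generated from fresh uniform seeds, independent of the loss process. Observers use $\mu_t$ and appear only in the proofs.

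For every fixed value of the seeds, $V_t$ is determined by $\mathcal F_t$, so
$$\mathbb P(W_t=1\mid\mathcal F_t)=1-\mu_t(V_t)\ge\alpha_k-(k+1)/N.\tag{4}$$
A *false alarm for $S$* is a time with $W_t=1$, $Y_t\in S$, and $p_t(S)\ge\alpha$.

**Lemma 3.** *Let $D_{k+1}(\Gamma)\le d$. Fix a path $(\mu_t,Y_t)_{t<n}$, a candidate $S$, and an integer $b\ge1$. The probability over the seeds of at most $db$ false alarms for $S$ before time $n$ is at least*
$$(1-\rho)^n\min\{1,b\rho\theta\}^d.$$

*Proof.* Let $\eta:=\min\{1,b\rho\theta\}$. We prove the following by induction on $j$. An observer that holds, at time $s$, a family containing $S$ of dimension at most $j$ has at most $jb$ false alarms in $[s,n)$ with probability at least $(1-\rho)^{n-s}\eta^j$.

Consider the false alarms that would occur without further updates. If there are at most $jb$, it suffices not to update. This covers $j=0$: by Lemma 2, a false alarm would yield a family of negative dimension containing $S$, which is impossible.

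Otherwise, let $t_1<\dots<t_b$ be the first $b$ such times. With probability at least $(1-\rho)^{t_i-s}\rho\theta$, the first update occurs at $t_i$, retains $S$, and lowers the dimension. These $b$ events are disjoint, and each involves at most $b$ false alarms up to the update. Applying the induction hypothesis from time $t_i+1$ gives total probability at least
$$b\rho\theta(1-\rho)^{n-s-1}\eta^{j-1}\ge(1-\rho)^{n-s}\eta^j.\qquad∎$$

## Appendix B. Proofs of the Main Results

### 1. Proof of Theorem 1

Run an observer with $\rho=1/N$, and set
$$\widetilde E_t:=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\prod_{s<t}[1+\lambda(a-W_s)].$$
By (4), this is a nonnegative supermartingale starting at one for each value of the seeds. So is its average $\overline E_t$ over the seeds.

Fix a path on which $p_s(S)\ge\alpha$ for all $s<t$. Each factor $1+\lambda(a-W_s)$ is at least $1+\lambda(a-Z_s(S))$, except at a false alarm, where their ratio is at least $1/R$. By Lemma 3 with $b=1$, there are at most $d$ false alarms with probability at least $(1-1/N)^tN^{-(3k+6)d}$. Hence
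$$\overline E_t\ge(RN^{3k+6})^{-d}E_t(S).$$
If $\mathcal G$ fails for the rule (2), it follows that $\sup_t\overline E_t\ge1/\delta$. By Ville's inequality, this has probability at most $\delta$.

For (3), we argue as in [1, Prop. 1]. The logarithm of $(1-1/N)^t\prod_{s<t}[1+\lambda(a-Z_s(S))]$ has bounded increments with conditional mean at least $g$. Up to and including time $\tau(S)$, it is at most the numerator in (3). Optional stopping at $\min\{\tau(S),n\}$, followed by $n\to\infty$, proves the bound. ∎

### 2. Proof of Theorem 2

*Upper bound.* Suppose that $q<\alpha_\nu$, and apply Theorem 1 with $k=\nu$ and a single gain $\lambda\in(0,(1-\alpha_\nu)^{-1})$. This gain is admissible for large $N$. As $N\to\infty$, the rate $g$ tends to
$$(1-q)\log(1+\lambda\alpha_\nu)+q\log(1-\lambda(1-\alpha_\nu)).$$
This expression tends to $\mathrm{kl}(q\|\alpha_\nu)>0$ as $\lambda$ increases to $(\alpha_\nu-q)/(\alpha_\nu(1-\alpha_\nu))$. Since $\lambda$ and $N$ can be fixed independently of $\delta$, (3) gives finiteness and the asymptotic upper bound.

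*Lower bound.* Fix a finite $k\le\nu$, a depth $d$, and $u\in[0,1)$. Let $B_0,B_1,\dots$ be independent Bernoulli$(u)$ variables. We construct a loss process $\mathbb P_u$ in its natural filtration, together with a candidate $S^*$.

If $k=1$, take a candidate $S^*$ and points $o\in S^*$, $o'\notin S^*$. Emit $o'$ when $B_t=1$, and $o$ otherwise.

If $k\ge2$, then $D_k(\Gamma)=\infty$. Take a $k$-fork whose branches have dimension at least $d$, and let $o,o'$ be its first two points. Inside the branch of $o$, fix a tree of $k$-forks of depth $d$, with one candidate at each leaf. Every leaf candidate contains $o$ and excludes $o'$. Independent uniform indices $I_1,\dots,I_d\in\{1,\dots,k\}$ select a leaf $S^*$.

For $t<d$, emit $o'$ when $B_t=1$. At the $j$th time with $B_t=0$, emit point $I_j$ of the current fork and descend to its branch. From time $d$ on, emit $o$.

In both cases, $p_t(S^*)=1-(1-u)/k$ for $t<d$; for $k\ge2$, this is because $S^*$ contains exactly one point of the current fork. Every valid rule therefore satisfies
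$$\mathbb P_u(\tau(S^*)\le d)\le\delta\qquad\text{whenever }u\ge\alpha_k.\tag{5}$$
Conditionally on all the indices, however, $S^*$ is a fixed candidate with risk at most $u$. A rule with worst-case expected time $T$ thus has $\mathbb E_q\tau(S^*)\le T$.

If $q\ge\alpha_\nu$, choose a finite $k\le\nu$ with $q\ge\alpha_k$. Then (5) gives $T\ge(1-\delta)d$ for every $d$, so $T=\infty$.

Otherwise take $k=\nu$ and assume $T<\infty$. Given the indices and the seed of the rule, $\tau(S^*)$ is a stopping time of the Bernoulli sequence. Wald's identity and the data-processing inequality, applied at $\min\{\tau(S^*),d\}$, give
$$T\,\mathrm{kl}(q\|\alpha_\nu)\ge\mathrm{kl}\bigl(\mathbb P_q(\tau(S^*)\le d)\,\big\|\,\mathbb P_{\alpha_\nu}(\tau(S^*)\le d)\bigr).$$
The first probability is at least $1-T/d$, and the second is at most $\delta$. Letting $d\to\infty$ yields $T\,\mathrm{kl}(q\|\alpha_\nu)\ge\log(1/\delta)$. ∎

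### 3. Proof of Proposition 1

We show that $C_0=5500$ suffices. Set $H:=D\log(2/\alpha)+\log(2/\delta)$ and $\sigma:=\sqrt{\alpha nH}$. If $\alpha n<4H$, the claimed lower bound is negative. Otherwise,
$$D\le2H\le\sigma\le\alpha n/2.$$
Let $v_j:=2^{-j}\alpha n$, and let $J$ be the largest index with $v_J\ge\sigma$.

*Observers.* For $j=0,\dots,J$, run observers with independent seeds and parameters
$$k=1,\qquad N_j:=2^j\lceil1/\alpha\rceil,\qquad\rho:=D/n\le1/2.$$
Let $W^j$ be the set of alarm times of observer $j$ before $n$, with indicators $W_t^j$. Define
$$Q_j:=\sum_{t<n}(1-\mu_t(V_t^j))-|W^j|,\qquad\Delta_j:=|W^j\triangle W^{j-1}|,$$
where $W^{-1}:=\emptyset$ and $Q_{-1}:=0$. Since $n/N_j\le v_j$, (4) implies
$$|W^j|\ge\alpha n-2v_j-Q_j.\tag{6}$$

*Concentration.* Put $\lambda_j:=\frac1{10}\sqrt{H/v_j}$. Since $v_J\ge2H$, we have $\sum_{j\le J}\lambda_j\le1/4$. Fix the seeds and let $\xi_t:=W_t^{j-1}-W_t^j$. The inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$ gives, as in [20],
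$$\mathbb E[e^{\lambda_j\xi_t-\lambda_j^2\xi_t^2}\mid\mathcal F_t]\le e^{\lambda_j\mathbb E[\xi_t\mid\mathcal F_t]}.$$
Consequently,
$$X_j:=\exp\bigl(\lambda_j(Q_j-Q_{j-1})-\lambda_j^2\Delta_j\bigr)$$
has expectation at most one. By Fubini's theorem, Markov's inequality, and a union bound, with probability at least $1-\delta$ the path satisfies
$$\mathbb E_{\rm seeds}X_j\le2^{j+1}/\delta\le e^{(j+1)H},\qquad j=0,\dots,J.\tag{7}$$

*Conditioning on a candidate.* Fix such a path and any $S$. Let $A$ be the set of times counted in the proposition. We may assume that $|A|\le\alpha n$. The false alarms of observer $j$ for $S$ are exactly $W^j\setminus A$. Let $G_j$ be the event $|W^j\setminus A|\le2v_j$.

For $D\ge1$, use Lemma 3 with $b=\lceil n/(DN_j)\rceil$. Then $Db\le2v_j$, $b\rho\theta\ge N_j^{-9}$, and $(1-\rho)^n\ge4^{-D}$. Since $2\le N_j\le(2/\alpha)^{j+1}$,
$$\Pr\nolimits_{\rm seeds}(G_j)\ge N_j^{-11D}\ge e^{-11(j+1)H}.\tag{8}$$
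For $D=0$, Lemma 3 gives probability one, so (8) also holds.

Write $\langle\cdot\rangle$ for expectation over the seeds conditioned on all the events $G_j$, which are independent. Put $z_j:=\langle Q_j\rangle$ and $z:=\max_{-1\le j\le J}z_j\in[0,n]$. On $G_j$, (6) gives
$$|W^j\triangle A|=2|W^j\setminus A|+|A|-|W^j|\le6v_j+Q_j.$$
Also $|W^{-1}\triangle A|\le v_0$. By the triangle inequality, $\langle\Delta_j\rangle\le18v_j+2z$.

The variable $X_j$ involves only observers $j-1$ and $j$. Hence (7) and (8) give $\langle X_j\rangle\le e^{23(j+1)H}$. By Jensen's inequality,
$$z_j-z_{j-1}\le\lambda_j(18v_j+2z)+\frac{23(j+1)H}{\lambda_j}\le2\lambda_jz+232(j+1)2^{-j/2}\sigma.$$
Summing up to an index that attains $z$ gives $z\le z/2+2705\sigma$. Finally, (6), $G_J$, and $v_J<2\sigma$ yield
$$|A|\ge\langle|W^J|\rangle-2v_J\ge\alpha n-4v_J-z\ge\alpha n-5418\sigma.\qquad∎$$

### 4. Proof of Theorem 3

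Write $\epsilon:=\alpha-q$. If $D=\infty$, then $\alpha_\nu\le0$ and Theorem 2 gives $T^*=\infty$. Assume now that $D<\infty$.

*Upper bound.* Let
$$n_0:=\left\lceil\frac{4C_0^2\alpha}{\epsilon^2}\Bigl(D\log\frac2\alpha+\log\frac4\delta\Bigr)\right\rceil.$$
At each time $n=jn_0$, $j\ge1$, certify every candidate with fewer than $(\alpha-\epsilon/2)n$ exceedances. Proposition 1 with error probability $2^{-j}\delta$ has deviation term at most $\epsilon n/2$. A union bound over $j$ proves validity.

If $p_t(S)\le q$ for all $t$, the Chernoff bound gives
$$\mathbb P(\tau(S)>jn_0)\le e^{-jn_0\mathrm{kl}(q+\epsilon/2\|q)}\le e^{-jn_0\epsilon^2/(8\alpha)}\le e^{-j}.$$
Thus $\mathbb E\tau(S)\le2n_0$, as required.

For the lower bounds, we use the following lemma.

**Lemma 4.** *Consider a loss process, an integer-valued random time $\zeta\ge0$, and a random candidate $S^*$ with finitely many values. Suppose that:*

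1. *$p_t(S^*)\ge\alpha$ for all $t<\zeta$;*
2. *under each conditional law $\mathbb P(\cdot\mid S^*=S)$, the risk of $S$ is always at most $q$;*
3. *$\mathbb E[(\zeta-t)_+\mid\mathcal F_t]\le\bar\zeta<\infty$ for all $t$.*

*Then $T^*\ge\mathbb E\zeta-\delta\bar\zeta$.*

*Proof.* Take a valid rule and include its seed in $\mathcal F_0$. Let $\tau'$ be the first time at which it certifies a candidate whose past risks are all at least $\alpha$. This is a stopping time, and $\mathbb P(\tau'<\infty)\le\delta$. Conditions 1 and 3 give
$$\mathbb E\tau(S^*)\ge\mathbb E\min\{\tau',\zeta\}=\mathbb E\zeta-\mathbb E(\zeta-\tau')_+\ge\mathbb E\zeta-\delta\bar\zeta.$$
By condition 2, the left side is at most the worst-case expected time of the rule. ∎

*Lower bound for every family.* Since $\mathrm{kl}(q\|\alpha)\le\epsilon^2/(\alpha(1-\alpha))$, Theorem 2 gives
$$T^*\ge\frac{\alpha}{2\epsilon^2}\log\frac1\delta.\tag{9}$$
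This suffices for $D\le1$. For $D\ge2$, take a 2-fork with both branches of dimension at least $D-1$, and pass to the branch of its first point $o$. Let $L:=\lfloor(\alpha/\epsilon+1)/2\rfloor$, so that $2L-1\le\alpha/\epsilon\le3L$.

Run $D-1$ stages. In each stage, choose a 2-fork of the current family whose branches have dimension at least the number of later stages. Emit each of its points with probability $\alpha$, and $o$ otherwise, until one point has appeared $L$ more times than the other. Pass to the branch of this winner. Let $\zeta$ be the total duration and $S^*$ a fixed member of the final branch. After $\zeta$, emit only $o$.

The candidate $S^*$ contains $o$ and exactly one point of each fork used. Its risk is therefore $\alpha$ before $\zeta$.

Different branches are disjoint, so conditioning on $S^*$ amounts to conditioning on the winners. A point that leads by $i\in(-L,L)$ wins with probability $(L+i)/(2L)$. Given that it wins, Bayes' rule shows that the other point is emitted next with probability
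$$\alpha\frac{L+i-1}{L+i}\le\alpha\Bigl(1-\frac1{2L-1}\Bigr)\le q.$$

From lead $i$, the expected remaining duration of a stage is $(L^2-i^2)/(2\alpha)$. Lemma 4 thus applies with $\bar\zeta=\mathbb E\zeta=(D-1)L^2/(2\alpha)$ and gives
$$T^*\ge(1-\delta)\frac{(D-1)\alpha}{18\epsilon^2}.$$
Together with (9), this proves the lower bound.

*The lower bound is attained.* Take $D$ disjoint pairs of points and the $2^D$ sets that contain one point from each pair. The fork dimension is $D$. Apply the upper bound to each candidate separately, with fork dimension zero and error probability $2^{-D}\delta$.

*The upper bound is attained.* Let $\Gamma$ consist of the complements of subsets of $\mathbb N$ of size at most $D$. Its Littlestone dimension is $D$, and disjoint pairs give $D$ successive forks. By (1), its fork dimension is $D$.

The general lower bound suffices when $\alpha>1/64$. Otherwise, set
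$$B:=\lfloor1/\alpha\rfloor,\qquad s:=\epsilon/\alpha,\qquad n:=\left\lfloor\frac{\log(B/8)}{2\alpha s^2}\right\rfloor\ge\frac{\alpha\log(1/\alpha)}{12\epsilon^2}.$$
Run $D$ independent stages, each on $B$ fresh points. Each of these points is emitted with probability $\alpha$, and a separate point $o$ receives the remaining probability.

Within a stage, maintain a probability vector $\pi$ on the $B$ points, initially uniform. While $\max_i\pi_i\le1/2$, arrange arcs of lengths $\pi_i$ around a circle of length one. Let $F_{ij}$ be the length of the intersection of arc $i$ with the antipode of arc $j$. Then $F$ is symmetric, has zero diagonal, and has row sums $\pi_i$. When point $i$ is emitted, update
$$\pi_i\leftarrow(1-s)\pi_i,\qquad\pi_j\leftarrow\pi_j+sF_{ij}\quad(j\ne i).$$
The vector $\pi$ is a martingale, and its next value $\pi'$ satisfies
$$\mathbb E[\|\pi'\|_2^2\mid\pi]=\|\pi\|_2^2+\alpha s^2\sum_i\Bigl(\pi_i^2+\sum_jF_{ij}^2\Bigr)\le(1+2\alpha s^2)\|\pi\|_2^2.$$
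End the stage after $n$ steps, or earlier if $\max_i\pi_i>1/2$. By Markov's inequality, it ends early with probability at most $4e^{2\alpha s^2n}/B\le1/2$. At its end, select one point according to $\pi$.

Let $S^*$ be the complement of the $D$ selected points and $\zeta$ the total duration. After $\zeta$, emit only $o$. Before $\zeta$, the risk of $S^*$ is $\alpha$.

By the martingale property, $\pi_i$ is the conditional probability that point $i$ will be selected. Given $S^*$, Bayes' rule therefore shows that the selected point of the current stage is emitted with conditional probability $\alpha(1-s)=q$. Finally, $\mathbb E\zeta\ge Dn/2$ and $\zeta\le Dn$. Lemma 4 gives $T^*\ge Dn/4$, which together with (9) matches the upper bound. ∎

## Appendix C. Fork Dimensions of Margin Families

### 1. Details of Example 1

Disjoint pairs of points of the form $(i,c_{\max})$ show that $D\ge r$. For the converse, we show by induction on $r-|F_0|$ that a subfamily whose exceptional sets all contain $F_0$ has fork dimension at most $r-|F_0|$.

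Consider a fork $(i,y),(i',y')$ with $y\le y'$ and both branches nonempty. In the branch of $(i',y')$, we have $c<y\le y'$, which forces $i'\in F$. The other branch excludes $(i',y')$, so $i'\notin F_0$. Such a fork cannot exist if $|F_0|=r$. Otherwise, the induction hypothesis bounds the dimension of the branch of $(i',y')$ by $r-|F_0|-1$. Taking $F_0=\emptyset$ gives $D=r$. ∎

### 2. Proof of Corollary 1

*Part 1.* Fixing all coordinates but one partitions the grid into $M^{m-1}$ nested families. Apply Theorem 3 to each with error probability $\delta/M^{m-1}$ to obtain the upper bound.

For the lower bound, let $g_1<\dots<g_M$ be the grid. On a pair of coordinates, consider the margins $(g_i,g_{M+1-i})$. Such a margin covers the loss $(g_{j+1},0)$ exactly when $i>j$. It covers $(0,g_{M+1-j})$ exactly when $i\le j$.

These two losses, padded with zeros, form a fork that splits the indices at $j$. Repeated bisection on each of $\lfloor m/2\rfloor$ disjoint coordinate pairs gives
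$$D\ge\lfloor m/2\rfloor\lfloor\log_2M\rfloor\ge\tfrac14(m-1)\log_2M.$$
Theorem 3 gives the lower bound.

*Part 2.* Fix $k\ge2$ and a nonempty open box of margins. Choose $k$ points in the box with strictly increasing first coordinates and strictly decreasing second coordinates. Margins slightly above one of these points cover it and none of the others. Each branch thus contains all rational margins in another open box. Iterating gives $D_k=\infty$ for every $k$. Hence $\nu=\infty$, and Theorem 2 applies.

*Part 3.* Among any $m+1$ points on the axes, two lie on a common axis. A candidate that contains the larger also contains the smaller, so $D_{m+1}=0$.

For $m\ge2$ and an open box $\prod_iI_i$ of margins, place a point on axis $i$ at the midpoint of $I_i$. Each branch of this $m$-fork contains all rational margins in another open box, so $D_m=\infty$. Thus $\nu=m$ for every $m\ge1$, and Theorem 2 completes the proof. ∎
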